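\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Tuning-Free Isotonic Regression Discontinuity Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how to estimate a monotone regression function at the boundary without choosing a boundary correction. We penalize isotonic least squares by a fixed multiple of the negative logarithm of the length of the first step. The resulting estimator pays the smallest possible price for not knowing the best correction. With Gaussian errors, for every design and every class of monotone functions closed under trimming and shrinking, its worst-case relative mean squared error is within a universal constant of the best attainable. We give a formula for this price. It is bounded for functions that behave like a power of unknown order, where standard oracle inequalities lose a logarithm. We also show that the trimmed wild bootstrap is inconsistent, and we construct confidence intervals with finite-sample coverage. The results carry over to monotone regression discontinuity designs.
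\end{abstract}

\noindent\textbf{JEL classification:} C14, C21.

\section{Introduction}

In a regression discontinuity design, the treatment switches on when a running variable crosses a cutoff, and the causal effect is the jump of a conditional mean at that point; see Hahn, Todd, and van der Klaauw (2001). The analysis therefore rests on estimating a regression function at the edge of its support, and on deciding how far from the edge the data remain informative. Babii and Kumar (2023) document that the conditional mean is monotone in many applications and propose to estimate it by isotonic regression. At an interior point, this estimator needs no bandwidth, and its rate adjusts to the local behavior of the function; see Wright (1981) and Zhang (2002). At the boundary it is inconsistent. Babii and Kumar evaluate it at a distance $cn^{-a}$ from the cutoff, which brings a bandwidth back.

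Other remedies have the same drawback. Woodroofe and Sun (1993) and Pal (2008) penalize the height of the fit at the boundary, with a weight that has to be chosen. For monotone densities, Kulikov and Lopuha\"a (2006) estimate the best distance under assumptions on derivatives. General bandwidth selectors need no such assumptions, but their oracle inequalities for the mean squared error (MSE) carry a logarithmic factor; see Lepski and Spokoiny (1997) and Spokoiny and Vial (2009). Lepski (1990) and Brown and Low (1996) show that this loss is unavoidable over H\"older classes, and Cai and Low (2005) study it for convex parameter spaces. These lower bounds concern the worst function in a large class.\footnote{Spokoiny and Willrich (2019) note that the loss in their upper bound depends on the function. Shihab and Habib (2026) discuss worst-case ratios of adaptive to oracle risks in several problems.} They do not say how much must be lost at a given function, or whether one estimator can lose only that much at every function.

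In this paper, we answer both questions for monotone regression at the boundary. Our estimator penalizes the \textit{length} of the first step of the isotonic fit instead of its height. The weight of the penalty is a fixed multiple of the error variance, and the estimator is computed in linear time. We compare its MSE with that of the best boundary correction for the true function, and bound the ratio by an explicit functional of that function. We then show that the same functional is a lower bound for every estimator, even one that is told the function up to a single trimming parameter. Hence one estimator is optimal, up to a universal constant, over all classes closed under trimming and shrinking. The result holds for every sample size and design, and it assumes no smoothness. We are not aware of an earlier result of this kind for pointwise adaptive estimation.

The formula shows that a loss can arise only when the function has a long plateau and then falls just before the boundary. If $m(x)-m(0)\asymp x^\gamma$ for an unknown $\gamma>0$, our estimator has MSE of order $n^{-2\gamma/(2\gamma+1)}$, with no logarithm.

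For inference, Babii and Kumar propose a trimmed wild bootstrap and ask whether their intervals are honest, that is, valid uniformly over a class of functions. We show that this bootstrap is inconsistent, and we give two replacements. The first is a two-sided interval whose standard error is read off the first step of our fit. On the classes above, it is honest and of oracle length whenever any interval is. The second is a one-sided interval with explicit critical values that is valid for \textit{all} monotone functions. The closest results are those of Armstrong (2015), Armstrong and Koles\'ar (2018), and Kwon and Kwon (2020). Armstrong's adaptive interval loses a power of $\log\log n$, which he proves necessary in the worst case. Ours matches this worst case and loses only a constant at power-like functions.

The paper is organized as follows. Section~\ref{sec:boundary} develops the theory at a boundary point, Section~\ref{sec:rdd} applies it to regression discontinuity designs, and Section~\ref{sec:conclusion} concludes. The Appendix contains the result on the bootstrap and all proofs.

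\section{Penalized isotonic regression at the boundary}\label{sec:boundary}

\subsection{Estimator}

Let $\M$ be the set of non-decreasing functions on $[0,1]$ that are continuous at zero. We observe
\begin{equation*}
Y_i=m(x_i)+\varepsilon_i,\qquad 1\le i\le n,
\end{equation*}
and wish to estimate $m(0)$.

\begin{assumption}\label{as:dgp}
(i) The points $0<x_1<\dots<x_n\le1$ are non-random; (ii) $m\in\M$; (iii) the errors are independent, and $\E\psi(\varepsilon_i)\le\E\psi(\sigma Z)$ for every convex $\psi$, where $Z\sim N(0,1)$ and $\sigma>0$.
\end{assumption}

Random designs are covered by conditioning. Condition (iii) allows for heteroskedastic normal errors with variances at most $\sigma^2$. By symmetrization, it also holds with $\sigma^2=\pi/2$ for any outcome with values in $[0,1]$. We say that the errors are \textit{Gaussian} if they are all $N(0,\sigma^2)$. Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

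For a non-decreasing vector $\phi$, let $K(\phi)=\#\{i:\phi_i=\phi_1\}$ be the length of its first step. Let $\hat\phi$ solve
\begin{equation}\label{eq:estimator}
\min_{\phi_1\le\dots\le\phi_n}\left\{\sum_{i=1}^n(Y_i-\phi_i)^2-\lambda\log K(\phi)\right\},\qquad\lambda=5\sigma^2.
\end{equation}
Our estimator of $m(0)$ is $\hat\phi_1$, and we write $\hat K=K(\hat\phi)$.\footnote{Penalties on log segment lengths are used for change-point detection by Verzelen, Fromont, Lerasle, and Reynaud-Bouret (2023).} A solution exists because the criterion is lower semicontinuous and coercive. Ties may be broken arbitrarily.

The first $\hat K$ coordinates of $\hat\phi$ equal the average of $Y_1,\dots,Y_{\hat K}$. The other coordinates are the ordinary isotonic fit to the remaining observations, and that fit starts above this average. One backward pass of the pool adjacent violators algorithm gives the first value and the residual sum of squares of all $n$ such fits; see Stout (2008). Hence Eq.~(\ref{eq:estimator}) is solved in $O(n)$ operations. The estimator uses the running variable only through its ranks.

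\subsection{Mean squared error}

For $t\ge0$, define the \textit{trimmed function} $m_t=\max\{m,m(0)+t\}$, and put
\begin{equation*}
N(t)=\#\{i:m(x_i)\le m(0)+t\},\qquad H(t)=\Big(\sum_{i=1}^n\big(m_t(x_i)-m(x_i)\big)^2\Big)^{1/2}.
\end{equation*}
Thus $H(t)$ is the distance from $m$ to the nearest monotone function whose boundary value is higher by $t$. The function $H$ is convex and unbounded, with $H(0)=0$. Let $r=r(m)$ be the unique solution of
\begin{equation*}
H(r)=\sigma .
\end{equation*}
This is a local modulus of continuity, as in Cai, Low, and Xia (2013) and Armstrong and Koles\'ar (2018). It also describes the best boundary correction of the ordinary isotonic estimator $\hat m$.

\begin{proposition}\label{prop:oracle}
Suppose that Assumption~\ref{as:dgp} holds with Gaussian errors. Then
\begin{equation*}
c\,r(m)^2\le\min_{1\le k\le n}\E\big(\hat m(x_k)-m(0)\big)^2\le C\,r(m)^2 .
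\end{equation*}
\end{proposition}

We therefore measure an estimator $T$ by its relative risk
\begin{equation*}
\RR(T,m)=\frac{\E_m(T-m(0))^2}{r(m)^2}.
\end{equation*}
For $t\ge r$, define the \textit{plateau index}
\begin{equation*}
\ell(t)=1+\log\frac{t^2N(t)}{H(t)^2}\ \ge1 .
\end{equation*}
It is large when nearly all values $m(x_i)$ that do not exceed $m(0)+t$ are close to that level. The price of adaptation at $m$ is
\begin{equation}\label{eq:Lambda}
\Lambda(m)=\sup\left\{\frac{t^2}{r^2}:\ t\ge r,\ H(t)^2\le\sigma^2\ell(t)\right\}\ \ge1 .
\end{equation}
We call a class $\F\subset\M$ \textit{stable} if it contains $a\,m_t$ whenever $m\in\F$, $t\ge0$, and $a\in(0,1]$. Examples are $\M$ itself, its convex members, its members with a given bound on the range, and its members with a given H\"older constant and exponent in $(0,1]$. Unions and intersections of stable classes are stable. The following is our main result.

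\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:dgp} holds. There is a universal constant $\delta\in(0,1)$ such that:
\begin{enumerate}
\item[(i)] for every $m\in\M$, $\ \RR(\hat\phi_1,m)\le C\Lambda(\delta m)$;
\item[(ii)] if the errors are Gaussian, then $\sup_{t\ge0}\RR(T,m_t)\ge\Lambda(m)/8$ for every $m\in\M$ and every estimator $T$;
\item[(iii)] if the errors are Gaussian, then for every stable class $\F$
\begin{equation*}
\frac18\sup_{m\in\F}\Lambda(m)\ \le\ \inf_T\sup_{m\in\F}\RR(T,m)\ \le\ \sup_{m\in\F}\RR(\hat\phi_1,m)\ \le\ C\sup_{m\in\F}\Lambda(m).
\end{equation*}
\end{enumerate}
\end{theorem}

The competitor in (iii) may be tailored to $\F$, while $\hat\phi_1$ is the same for all classes. Parts (i) and (ii) also give a comparison at each single function. Up to a constant, our relative risk at $m$ is no larger than the minimax relative risk over the one-parameter family $\{\delta m_t:t\ge0\}$.

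Part (ii) uses the two-point argument of Brown and Low (1996). At $m_t$, the benchmark is at most $\sigma^2/N(t)$. To come close to it, an estimator can mistake $m_t$ for $m$ only with probability of order $\sigma^2/(t^2N(t))$. If $H(t)^2\le\sigma^2\ell(t)$, it must then often make the opposite mistake.

The difficult part is to meet all these constraints at once. Least squares collects the evidence against a long first step from all scales, so the whole distance $H(t)$ is weighed against the penalty. In the other direction, shortening the first step from $k'$ to $k$ observations improves the fit to pure noise by only about $\frac12\sigma^2\log(k'/k)$. The penalty exceeds this gain by enough to make short steps negligible in the MSE.

A simple upper bound on $\Lambda$ comes from the \textit{doubling index}
\begin{equation*}
L(m)=1+\sup_{t\ge r}\log\frac{N(2t)}{N(t)}\ \in[1,1+\log n].
\end{equation*}

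\begin{corollary}\label{cor:examples}
Suppose that Assumption~\ref{as:dgp} holds.
\begin{enumerate}
\item[(i)] For every $m\in\M$, $\ \RR(\hat\phi_1,m)\le C\,L(m)$.
\item[(ii)] Let $x_i=i/n$ with $n\ge2$, and let the errors be Gaussian. The minimax relative risk is of order $1$ over the convex members of $\M$, of order $(\log n)^{2/3}$ over the concave members, and of order $\log n$ over $\M$. The estimator $\hat\phi_1$ attains all three orders.
\end{enumerate}
\end{corollary}

For example, let the design be an i.i.d.\ sample with a density bounded away from zero and infinity, and let $m(x)-m(0)\asymp x^\gamma$. By Wellner (1978), Theorem 0, with probability tending to one, $N(t)\asymp n\min(t,1)^{1/\gamma}$ uniformly over $t\ge t_n$, provided that $nt_n^{1/\gamma}\to\infty$. Hence $r\asymp n^{-\gamma/(2\gamma+1)}$ and $L(m)=O_P(1)$. The conditional MSE is then $O_P(n^{-2\gamma/(2\gamma+1)})$ for every $\gamma>0$. The case $\gamma=1$ gives the cube-root rate of Babii and Kumar (2023).

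\begin{remark}
The proofs use only the event $5\sigma^2\le\lambda\le10\sigma^2$, so $\lambda$ may be estimated. With Gaussian errors, take $\lambda=7\hat\sigma^2$, where $\hat\sigma^2=\sum_i(Y_{i+1}-Y_i)^2/(2n-2)$. Put $V=m(1)-m(0)$ and suppose that $n\ge C(1+V^2/\sigma^2)$. Since $\sum_i(m(x_{i+1})-m(x_i))^2\le V^2$, Gaussian concentration shows that the event fails with probability at most $2e^{-cn}$. The estimation error never exceeds $V+\max_j|j^{-1}\sum_{i\le j}\varepsilon_i|$. The failure thus adds at most $C\sigma^2/n\le Cr^2$ to the MSE, and Theorem~\ref{thm:main}~(i) continues to hold.
\end{remark}

\subsection{Confidence intervals}

Proposition~\ref{prop:bootstrap} in the Appendix shows that the trimmed wild bootstrap does not estimate the distribution of the boundary-corrected isotonic estimator consistently. We proceed without resampling. Fix $\alpha\in(0,1/4]$. An interval is \textit{honest} over $\F$ if it contains $m(0)$ with probability at least $1-\alpha$ for every $m\in\F$. Put
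\begin{equation*}
\Gamma=\Gamma(\F)=\sup_{m\in\F}\ \sup_{t\ge r(m)}\frac{t\sqrt{N(t)}}{H(t)}\ \ge1 .
\end{equation*}

\begin{theorem}\label{thm:two}
Suppose that Assumption~\ref{as:dgp} holds and that $\F$ is stable.
\begin{enumerate}
\item[(i)] If $\Gamma<\infty$, let $q=C_\alpha\Gamma\sqrt{1+\log\Gamma}$, where $C_\alpha$ depends only on $\alpha$. The interval $\hat\phi_1\pm q\sigma/\sqrt{\hat K}$ is honest over $\F$, and its expected length is at most $Cq\,r(m)$ for every $m\in\M$.
\item[(ii)] If the errors are Gaussian, every interval $I$ that is honest over $\F$ satisfies $\sup_{m\in\F}\E_m|I|/r(m)\ge\Gamma/10$.
\end{enumerate}
\end{theorem}

Honest intervals of oracle length therefore exist if and only if $\Gamma$ stays bounded, and $\sigma/\sqrt{\hat K}$ then serves as a standard error. The condition plays the role that self-similarity plays in Gin\'e and Nickl (2010). For $\F=\M$ we have $\Gamma=\infty$, because $m$ may fall by any amount to the left of $x_1$; cf.\ Bertanha and Moreira (2020).

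Monotonicity alone does give an upper confidence bound. For a candidate value $y$ of $m(0)$, put $V_j(y)=\sum_{i\le j}(y-Y_i)$, and let $\tau(y)$ be the smallest maximizer of $V_j(y)$ over $0\le j\le n$. Equivalently, $\tau(y)$ is the number of ordinary isotonic fitted values below $y$. The next lemma allows us to center the search for a bandwidth at this crossing point.\footnote{That a random walk seen from its maximum is a meander goes back to Denisov (1984). Conditioning on binding constraints is used in moment inequality models by Cox and Shi (2023) and Andrews, Roth, and Pakes (2023). The lemma shows that the tail of the Brownian meander is an upper bound for every monotone drift and every window inside the crossing point.}

\begin{lemma}\label{lem:meander}
Suppose that Assumption~\ref{as:dgp} holds with Gaussian errors, and let $y=m(0)$. Then for all $1\le k\le j\le n$ and $z\ge0$
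\begin{equation*}
\Pr\left(V_k(y)>z\sigma\sqrt k\ \middle|\ \tau(y)=j\right)\le e^{-z^2/2}.
\end{equation*}
\end{lemma}

We reject $y$ if $\tau(y)\ge1$ and, for some integer $l\ge0$,
\begin{equation*}
V_{k_l}(y)>\sigma\sqrt{2k_l\log\frac{(l+1)(l+2)}{\alpha}},\qquad k_l=\lceil2^{-l}\tau(y)\rceil .
\end{equation*}
Let $U$ be the supremum of the values that are not rejected.

\begin{theorem}\label{thm:one}
Suppose that Assumption~\ref{as:dgp} holds with Gaussian errors.
\begin{enumerate}
\item[(i)] The interval $(-\infty,U]$ is honest over $\M$.
\item[(ii)] For every $m\in\M$, $\ \E_m(U-m(0))_+^2\le C\,r(m)^2\log(L(m)/\alpha)$.
\item[(iii)] Let $(-\infty,U']$ be honest over $\M$. Then $\E_m(U'-m(0))_+^2\ge r(m)^2/3$ for every $m\in\M$. Moreover, for every $L\in[1,1+\log n]$ there is $m\in\M$ with $L(m)\le L$ and $\E_m(U'-m(0))_+^2\ge c\,r(m)^2\log L$.
\end{enumerate}
\end{theorem}

The $\log\log n$ of Armstrong (2015) is the extreme case $L\asymp\log n$. When $L(m)$ is bounded, $U$ is within a constant of the best honest bound designed for that particular $m$.

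\section{Tuning-free regression discontinuity designs}\label{sec:rdd}

\subsection{Setup}

Normalize the cutoff to zero, and suppose that the conditional mean $m$ is non-decreasing on $[-1,0)$ and on $(0,1]$, with finite limits $m_-$ and $m_+$ at zero. In a sharp design that treats units with $x>0$, the average effect at the cutoff is $\theta=m_+-m_-$ under the continuity conditions of Hahn, Todd, and van der Klaauw (2001). The jump may have either sign.

Replace each observation $(Y_i,x_i)$ to the left of the cutoff by $(-Y_i,-x_i)$. The reflected regression function is non-decreasing and has boundary value $-m_-$. Hence $\theta$ is the sum of two boundary values. We mark the quantities of Section~\ref{sec:boundary} by $+$ for the right sample and by $-$ for the reflected left sample.

\begin{assumption}\label{as:rdd}
The two samples are independent, have sizes $n_+,n_-\ge1$, and satisfy Assumption~\ref{as:dgp}.
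\end{assumption}

\subsection{Estimators}

In sharp designs, we use the estimator and the upper bound
\begin{equation*}
\hat\theta=\hat\phi_1^++\hat\phi_1^-,\qquad\bar\theta=U^++U^-,
\end{equation*}
where $U^+$ and $U^-$ are computed with $\alpha/2$ in place of $\alpha$. In fuzzy designs with a monotone treatment probability, the same estimator can be applied to the treatment indicator, which satisfies Assumption~\ref{as:dgp}~(iii). The effect is then estimated by the ratio of the two jumps, and part (i) below bounds the error of each.

\subsection{Finite-sample properties}

Put $\RR_\theta(T,m)=\E_m(T-\theta)^2/(r_+^2+r_-^2)$ and $\kappa=(n_++n_-)/\min(n_+,n_-)$. We now call a class stable if it is closed under trimming on either side and under multiplication by $a\in(0,1]$.

\begin{theorem}\label{thm:rdd}
Suppose that Assumption~\ref{as:rdd} holds, with Gaussian errors in (ii) and (iii). Put $L=\max\{L_+(m),L_-(m)\}$.
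\begin{enumerate}
\item[(i)] $\RR_\theta(\hat\theta,m)\le C\max\{\Lambda_+(\delta m),\Lambda_-(\delta m)\}\le CL$.
\item[(ii)] For every stable class $\F$, $\ \sup_{m\in\F}\RR_\theta(\hat\theta,m)\le C\kappa\inf_T\sup_{m\in\F}\RR_\theta(T,m)$.
\item[(iii)] $\Pr(\theta\le\bar\theta)\ge1-\alpha$ and $\E(\bar\theta-\theta)_+^2\le C(r_+^2+r_-^2)\log(L/\alpha)$.
\end{enumerate}
\end{theorem}

Remedial programs treat the units below the cutoff, so their effect is $-\theta$. For them, part (iii) gives an honest lower bound on the effect from monotonicity alone.

\section{Conclusion}\label{sec:conclusion}

This paper shows that isotonic regression can be made tuning-free at the boundary by a logarithmic penalty on the length of its first step. Up to a universal constant, the estimator loses no more against the best boundary correction than any estimator must, whichever stable class is considered.

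Several questions remain. The constants in our proofs are large, so the two-sided interval needs calibration before it is used, and we report no simulations. The one-sided interval is ready to compute, but its coverage is proved for Gaussian errors with known variance. It would also be useful to know whether a penalty on the first linear piece plays the same role under convexity.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, I., J. Roth, and A. Pakes (2023). Inference for linear conditional moment inequalities. \textit{Review of Economic Studies} 90, 2763--2791.

Armstrong, T. (2015). Adaptive testing on a regression function at a point. \textit{Annals of Statistics} 43, 2086--2101.

Armstrong, T., and M. Koles\'ar (2018). Optimal inference in a class of regression models. \textit{Econometrica} 86, 655--683.

Babii, A., and R. Kumar (2023). Isotonic regression discontinuity designs. \textit{Journal of Econometrics} 234, 371--393. Statements and theorem numbers refer to arXiv:1908.05752.

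Barlow, R., D. Bartholomew, J. Bremner, and H. Brunk (1972). \textit{Statistical Inference under Order Restrictions}. Wiley.

Bertanha, M., and M. Moreira (2020). Impossible inference in econometrics: theory and applications. \textit{Journal of Econometrics} 218, 247--270.

Boucheron, S., G. Lugosi, and P. Massart (2013). \textit{Concentration Inequalities}. Oxford University Press.

Brown, L., and M. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. \textit{Annals of Statistics} 24, 2524--2535.

Cai, T., and M. Low (2005). On adaptive estimation of linear functionals. \textit{Annals of Statistics} 33, 2311--2343.

Cai, T., M. Low, and Y. Xia (2013). Adaptive confidence intervals for regression functions under shape constraints. \textit{Annals of Statistics} 41, 722--750.

Cox, G., and X. Shi (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. \textit{Review of Economic Studies} 90, 201--228.

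Denisov, I. (1984). A random walk and a Wiener process near a maximum. \textit{Theory of Probability and Its Applications} 28, 821--824.

Gin\'e, E., and R. Nickl (2010). Confidence bands in density estimation. \textit{Annals of Statistics} 38, 1122--1170.

Groeneboom, P. (1983). The concave majorant of Brownian motion. \textit{Annals of Probability} 11, 1016--1027.

Hahn, J., P. Todd, and W. van der Klaauw (2001). Identification and estimation of treatment effects with a regression-discontinuity design. \textit{Econometrica} 69, 201--209.

Karlin, S., and Y. Rinott (1980). Classes of orderings of measures and related correlation inequalities, I. \textit{Journal of Multivariate Analysis} 10, 467--498.

Kulikov, V., and H. Lopuha\"a (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. \textit{Annals of Statistics} 34, 742--768.

Kwon, K., and S. Kwon (2020). Inference in regression discontinuity designs under monotonicity. arXiv:2011.14216.

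Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. \textit{Theory of Probability and Its Applications} 35, 454--466.

Lepski, O., and V. Spokoiny (1997). Optimal pointwise adaptive methods in nonparametric estimation. \textit{Annals of Statistics} 25, 2512--2546.

Pal, J. (2008). Spiking problem in monotone regression: penalized residual sum of squares. \textit{Statistics and Probability Letters} 78, 1548--1556.

Shihab, I., and A. Habib (2026). The cost of adaptivity: matching lower bounds across learning problems. arXiv:2608.08826.

Spokoiny, V., and C. Vial (2009). Parameter tuning in pointwise adaptation using a propagation approach. \textit{Annals of Statistics} 37, 2783--2807.

Spokoiny, V., and N. Willrich (2019). Bootstrap tuning in Gaussian ordered model selection. \textit{Annals of Statistics} 47, 1351--1380.

Stout, Q. (2008). Unimodal regression via prefix isotonic regression. \textit{Computational Statistics and Data Analysis} 53, 289--297.

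Verzelen, N., M. Fromont, M. Lerasle, and P. Reynaud-Bouret (2023). Optimal change-point detection and localization. \textit{Annals of Statistics} 51, 1586--1610.

Wellner, J. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 45, 73--88.

Woodroofe, M., and J. Sun (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. \textit{Statistica Sinica} 3, 501--515.

Wright, F. (1981). The asymptotic behavior of monotone regression estimates. \textit{Annals of Statistics} 9, 443--448.

Zhang, C.-H. (2002). Risk bounds in isotonic regression. \textit{Annals of Statistics} 30, 528--555.
\par}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand\thesection{A.\arabic{section}}
\renewcommand\theequation{A.\arabic{equation}}
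\begin{center}{\LARGE\textbf{APPENDIX A}}\end{center}

\section{Inconsistency of the trimmed wild bootstrap}

Write $\bar Y_{p:j}$ and $\bar\varepsilon_{p:j}$ for averages over $p\le i\le j$, with observations ordered by the running variable. By Barlow, Bartholomew, Bremner, and Brunk (1972), Chapter 1,
\begin{equation}\label{eq:maxmin}
\hat m(x_k)=\max_{p\le k}\min_{j\ge k}\bar Y_{p:j}.
\end{equation}
Let $h=c_0n^{-a}$ with $c_0>0$ and $a\in(1/3,1)$. The trimmed wild bootstrap sets $\tilde m=\max\{\hat m,\hat m(h)\}$ and $Y_i^*=\tilde m(x_i)+\eta_i^*(Y_i-\tilde m(x_i))$, with i.i.d.\ multipliers $\eta_i^*$. Let $\hat m^*$ be the isotonic fit to these data.

\begin{proposition}\label{prop:bootstrap}
Suppose that the design is an i.i.d.\ uniform sample, $m\in\M$ is Lipschitz, and the errors and multipliers are standard normal. Then, unconditionally,
\begin{equation*}
\Pr(\hat m(h)>m(0))\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\Pr(\hat m^*(h)>\hat m(h))>0 .
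\end{equation*}
\end{proposition}

The bootstrap distribution function at zero is therefore inconsistent, contrary to Theorem 2.2 of Babii and Kumar (2023). Their proof bounds the term $III_n^*$ only from above. That term contains the increase of $\tilde m$ to the right of $h$, which is of the same order as the noise.

\begin{proof}
Put $\nu=nh$. By Babii and Kumar (2023), Theorem 2.1 (ii), both $\sqrt\nu(\hat m(h)-m(0))$ and $\sqrt{2\nu}(\hat m(2h)-m(0))$ converge in distribution to $\zeta$, the slope at one of the greatest convex minorant of Brownian motion on $[0,\infty)$. This variable is negative and has a density; see Groeneboom (1983), Corollary 2.2. The first claim follows.

There are also $y<y'<0$ with $\Pr(\zeta\le y)>\Pr(\zeta/\sqrt2\le y')$. With $d=y'-y$, the event $\hat m(2h)-\hat m(h)\ge d/\sqrt\nu$ thus has probability bounded away from zero for large $n$.

Let $x_k$ be the design point adjacent to $h$ from which the fits at $h$ are interpolated, and put $v_j=\sum_{i\le j}(Y_i-\tilde m(x_i))^2$. By monotonicity and pointwise consistency, $\tilde m\to m$ uniformly on $[0,3/4]$ in probability. Moreover, $\sum_i(\hat m-m)^2(x_i)=o_P(n)$; see Zhang (2002). Hence $\max_jj^{-1}\sum_{i\le j}(\tilde m-m)^2(x_i)=o_P(1)$. By the law of large numbers, with probability tending to one, $k\ge\nu/2$, $x_i\ge2h$ for all $i>3\nu$, and $j/2\le v_j\le2j$ for all $j\ge k$.

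On these events, given the data, there is a Brownian motion $B$ such that
\begin{equation*}
\sum_{i\le j}(Y_i^*-\hat m(h))\ge\frac d{\sqrt\nu}(j-3\nu)_++B(v_j).
\end{equation*}
The right side is positive for all $j\ge k$ if $B(s)>-d\nu^{-1/2}(s/2-3\nu)_+$ for all $s\ge\nu/4$. By Brownian scaling, this event has a positive probability that does not depend on $n$. On it, Eq.~(\ref{eq:maxmin}) gives $\hat m^*(h)>\hat m(h)$.
\end{proof}

\section{Proofs of main results}\label{sec:proofs}

We normalize $\sigma=1$ and $m(0)=0$, and put $\mu_i=m(x_i)\ge0$ and $S_j=\sum_{i\le j}\varepsilon_i$. Norms and inner products are Euclidean, and $z_+$ and $z_-$ are the positive and negative parts of $z$. By convexity and the definition of $H$,
\begin{equation}\label{eq:H}
H(t)\ge t/r\quad(t\ge r),\qquad\tfrac14t^2N(t/2)\le H(t)^2\le t^2N(t),\qquad r(m_t)^2\le1/N(t).
\end{equation}
In particular, $k^*=\lceil r^{-2}\rceil\le N(r)$, so that $\mu_{k^*}\le r$. If $k^*\ge2$, then $k^*r^2\le2$.

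By Assumption~\ref{as:dgp}~(iii), $\exp(aS_j-ja^2/2)$ is a supermartingale. Ville's maximal inequality gives, for real $a,k>0$,
\begin{equation}\label{eq:ville}
\Pr\big(S_j\ge a\max(j,k)\text{ for some }j\big)\le e^{-ka^2/2}.
\end{equation}
The same holds for $-S_j$ and for sums running backward from a fixed index. Thus $\xi_k=\sqrt k\max_{j\ge k}(\bar\varepsilon_{1:j})_-$ satisfies $\Pr(\xi_k\ge z)\le e^{-z^2/2}$.

Lastly, let $\E$ and $\E'$ refer to Gaussian errors and to mean vectors at distance $h$. By the Cauchy--Schwarz inequality, every statistic $g$ satisfies
\begin{equation}\label{eq:cs}
\E|g|\le e^{h^2/2}(\E'g^2)^{1/2}.
\end{equation}
For $h=1$, the total variation distance between the two laws is less than $0.39$.

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
By Eq.~(\ref{eq:maxmin}), $\hat m(x_k)\ge\min_{j\ge k}\bar Y_{1:j}$ for all $k$, and $\hat m(x_k)\le\max_{p\le k}\bar Y_{p:k^*}$ for $k\le k^*$. For $k=\lceil k^*/2\rceil$, this gives
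\begin{equation*}
-\xi_k/\sqrt k\le\hat m(x_k)\le r+\max_{p\le k}\bar\varepsilon_{p:k^*}.
\end{equation*}
All these averages have at least $k^*/2$ terms, so Eq.~(\ref{eq:ville}) yields the upper bound.

For the lower bound, first let $k\ge k^*/2$. Under $m_r$, the event $\min_{j\ge k}\bar Y_{1:j}\ge r/2$ has probability at least $1-e^{-1/16}$. Since $H(r)=1$, Eq.~(\ref{eq:cs}) shows that it has probability at least $c$ under $m$.

Now let $k<k^*/2$. Lower the first $k^*$ means by $3r$, which moves the mean vector by at most $\sqrt{18}$. The event $\max_{p\le k}\bar Y_{p:k^*}\le-r$ then has probability at least $1-e^{-1/4}$, so it has probability at least $c$ under $m$. In both cases $\Pr(|\hat m(x_k)|\ge r/2)\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part (i).} Fix $A>1024$ such that $u/A+\log(2u)\le u/1024$ for all $u\ge A$, and put
\begin{equation}\label{eq:rho}
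\rho=\sup\{t\ge r:\ H(t)^2\le A\ell(t)\}.
\end{equation}
This is finite because $\ell(t)\to1$ as $t\to\infty$. By Lemma~\ref{lem:over} and Eq.~(\ref{eq:H}), $\Pr(\hat\phi_1>x)\le\exp(-x^2/(1024r^2))$ for $x>\rho$. Hence $\E(\hat\phi_1)_+^2\le\rho^2+1024r^2$. By Lemma~\ref{lem:under}, $\E(\hat\phi_1)_-^2\le Cr^2$. Therefore $\RR(\hat\phi_1,m)\le C\rho^2/r^2$.

Let $\delta=A^{-1/2}$. Replacing $(m,t)$ by $(\delta m,\delta t)$ multiplies $H$ by $\delta$ and leaves $N$ and $\ell$ unchanged. It follows that $r(\delta m)=\delta H^{-1}(1/\delta)\le r$ and $\Lambda(\delta m)=\delta^2\rho^2/r(\delta m)^2\ge\delta^2\rho^2/r^2$.

\textbf{Part (ii).} Let $t\ge r$ satisfy $H(t)^2\le\ell(t)$, and put $M=\max\{\RR(T,m),\RR(T,m_t)\}$. Since $e^{\ell(t)}=e\,t^2N(t)/H(t)^2$, Eqs.~(\ref{eq:cs}) and (\ref{eq:H}) give
\begin{equation*}
t\le\E_m|T|+\E_m|T-t|\le\sqrt M\,r+e^{\ell(t)/2}\sqrt{\frac M{N(t)}}=\sqrt M\left(r+\frac{\sqrt e\,t}{H(t)}\right)\le(1+\sqrt e)\sqrt M\,r .
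\end{equation*}
As $(1+\sqrt e)^2<8$,
\begin{equation}\label{eq:twopoint}
\max\{\RR(T,m),\RR(T,m_t)\}\ge\frac{t^2}{8r^2}.
\end{equation}
Take the supremum over $t$.

\textbf{Part (iii).} This follows from (i) and (ii), since $\F$ contains $\delta m$ and every $m_t$ along with $m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
For $t\ge2r$, Eq.~(\ref{eq:H}) gives $\ell(t)\le L(m)+\log4$. If also $H(t)^2\le\ell(t)$, then $t^2/r^2\le L(m)+\log4$. Hence $\Lambda(m)\le4L(m)$. Since $r(\delta m)\ge\delta r$, we have $L(\delta m)\le L(m)$, and (i) follows.

\textbf{Convex functions.} Here $m(x/2)\le m(x)/2$, so $N(2t)\le2N(t)+1\le3N(t)$ for $t\ge r$, and $L(m)\le1+\log3$. The lower bound follows from Theorem~\ref{thm:main}~(iii).

\textbf{Monotone functions.} The upper bound is (i). For $m(x)=t\one\{x>x_1\}$ with $t^2=1+\log n$, we have $r=1$ and $H(t)^2=t^2=\ell(t)$. Thus $\Lambda(m)\ge1+\log n$.

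\textbf{Concave functions.} Suppose that $t\ge2r$ and $H(t)^2\le\ell(t)$, and put $q=\lfloor t/(2r)\rfloor$. By concavity, $\mu_j\le q\mu_i$ whenever $j\le qi$. If $qN(r)>n$, then $N(t/2)=n$ and $\ell(t)\le1+\log4<4\le H(t)^2$, a contradiction. So $qN(r)\le n$. Grouping the indices into blocks of size $q$ gives
\begin{equation*}
q^3=q^3H(r)^2\le H(qr)^2\le\ell(t)\le1+\log(4n).
\end{equation*}
Hence $\Lambda\le C(\log n)^{2/3}$ for every concave function, including $\delta m$.

Conversely, let $m(x)=t\min(x/x_k,1)$ with $k=\lceil\sqrt n\rceil$. Then $H(s)^2\asymp ks^3/t$ for $2t/k\le s\le t$, and $\ell(t)\asymp\log n$ does not depend on $t$. Choose $t$ so that $H(t)^2=\ell(t)$. For large $n$ we get $t/r\asymp(\log n)^{1/3}$. The function $m_t$ is constant, hence concave, and Eq.~(\ref{eq:twopoint}) gives the lower bound. For bounded $n$, apply Eq.~(\ref{eq:twopoint}) to a constant $m$ with $t=r$.
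\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\textbf{Part (i).} For $m\in\F$ and $t\ge r$ we have $\ell(t)\le1+2\log\Gamma$. Choose $x$ with
\begin{equation*}
H(x)^2=A(1+2\log\Gamma)+1024\log(2/\alpha).
\end{equation*}
Then $x>\rho\ge r$. By Lemma~\ref{lem:over}, $\hat\phi_1\le x$ and $\hat K\le4N(x)$ with probability at least $1-\alpha/2$. By Lemma~\ref{lem:under} and Markov's inequality, $\hat\phi_1\ge-Cx/\sqrt\alpha$ with probability at least $1-\alpha/2$. On both events,
\begin{equation*}
\sqrt{\hat K}\,|\hat\phi_1|\le C\alpha^{-1/2}x\sqrt{N(x)}\le C\alpha^{-1/2}\Gamma H(x)\le q .
\end{equation*}
The bound on the length follows from $\E[1/\hat K]\le Cr^2$ in Lemma~\ref{lem:under}.

\textbf{Part (ii).} Take $m\in\F$ and $t\ge r$. Multiplying $m$ and $t$ by $1/H(t)\le1$ keeps $m$ in $\F$ and leaves $t\sqrt{N(t)}/H(t)$ unchanged, so we may assume that $t=r$. Under $m_r$, the interval contains $r$ with probability at least $3/4$, and it contains $0$ with probability at least $3/4-0.39$. It contains both with probability at least $1/10$. By Eq.~(\ref{eq:H}), $\E_{m_r}|I|/r(m_r)\ge r\sqrt{N(r)}/10$. Take the supremum.
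\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:meander}]
We drop the argument $y=0$. Condition on $Y_{k+1},\dots,Y_n$ and on $\tau=j$. Put $s=V_j-V_k\ge0$ and $W_q=V_k-V_{k-q}$ for $1\le q\le k$, so that $W_k=V_k$. The event $\tau=j$ restricts $Y_1,\dots,Y_k$ only through the inequalities $W_q>-s$. By continuity of the conditional law in $s$, it is enough to treat $s>0$.

Let $B$ be a Brownian motion, and let $\nu$ be the law of $(B(1),\dots,B(k))$ given that all coordinates exceed $-s$. Summation by parts shows that the conditional law of $W$ has a density with respect to $\nu$ proportional to
\begin{equation*}
g(w)=\exp\Big(-\sum_{q=1}^k(\mu_{k-q+1}-\mu_{k-q})w_q\Big),\qquad\mu_0=0 .
\end{equation*}
Since $m$ is monotone, $g$ is non-increasing in each coordinate. For $0<\eta\le s$, put
\begin{equation*}
f(w)=\Pr\Big(\min_{[0,k]}B>-\eta\ \Big|\ B(q)=w_q,\ 1\le q\le k\Big).
\end{equation*}
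This function is non-decreasing, and it vanishes unless all $w_q>-s$.

The density of $\nu$ is proportional to $\exp(-\frac12\sum_q(w_q-w_{q-1})^2)$, with $w_0=0$, on a product of half-lines. It is therefore multivariate totally positive of order two. Under such a law, any two bounded non-decreasing functions have non-negative covariance; see Karlin and Rinott (1980), Theorem 4.2. For the increasing event $E=\{w_k>z\sqrt k\}$, we obtain
\begin{equation*}
\frac{\nu(g\one_E)}{\nu(g)}\le\nu(E)\le\frac{\nu(f\one_E)}{\nu(f)}=\Pr\Big(B(k)>z\sqrt k\ \Big|\ \min_{[0,k]}B>-\eta\Big).
\end{equation*}
By the reflection principle, the last probability equals
\begin{equation*}
\frac{\Phi(z+2\eta/\sqrt k)-\Phi(z)}{2\Phi(\eta/\sqrt k)-1},
\end{equation*}
where $\Phi$ is the standard normal distribution function. This tends to $e^{-z^2/2}$ as $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
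\textbf{Part (i).} By Lemma~\ref{lem:meander}, given $\tau(0)$, the true value is rejected with probability at most $\sum_{l\ge0}\alpha/((l+1)(l+2))=\alpha$.

\textbf{Part (ii).} Write $L=L(m)$. Let $b\ge r$ and $k=N(b)\ge r^{-2}$. Let $\Omega_b$ be the event that $|S_j|<b\max(j,k)/32$ for all $j$. By Eq.~(\ref{eq:ville}), $\Pr(\Omega_b^c)\le2\exp(-b^2/(2048r^2))$. We work on $\Omega_b$ and take any $y\in(5b/4,3b/2]$.

For $j<k/2$, we have $V_k(y)-V_j(y)\ge(k-j)b/4-bk/16>0$. Hence $\tau(y)\ge k/2$. For $j\ge k$,
\begin{equation*}
V_j(y)\le\tfrac32bj-2b(j-N(2b))+\tfrac1{32}bj,
\end{equation*}
which is negative if $j>5N(2b)$. Hence $\tau(y)\le5N(2b)\le2e^Lk$.

The first $l$ with $k_l\le k$ therefore satisfies $l\le4L$ and $k_l\ge k/2$. For this $l$, $V_{k_l}(y)\ge k_lb/4-kb/32\ge k_lb/8$, so that $V_{k_l}(y)^2/k_l\ge b^2/(128r^2)$. Since $(l+1)(l+2)\le30L^2$, the value $y$ is rejected whenever $b\ge b_0$, where $b_0^2=257r^2\log(30L^2/\alpha)$.

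With $b_i=(6/5)^ib_0$, the intervals $(5b_i/4,3b_i/2]$ cover $(5b_0/4,\infty)$. Consequently,
\begin{equation*}
\E U_+^2\le2b_0^2+3\sum_{i\ge0}b_i^2\Pr(\Omega_{b_i}^c)\le Cr^2\log(L/\alpha).
\end{equation*}

\textbf{Part (iii).} Honesty at $m_r$ gives $\Pr_m(U'\ge r)\ge3/4-0.39>1/3$, which is the first claim. Applied to a constant function, it also proves the second claim for bounded $L$.

For large $L$, we follow Armstrong (2015), Lemma 4.1. The interval $[ne^{1-L},n]$ contains $J\ge\lfloor(L-1)/\log4\rfloor$ powers of four, say $k_1<\dots<k_J$. Put $\beta^2=\log(J/48)\ge1$ and
\begin{equation*}
m^{(j)}(x)=-\beta k_j^{-1/2}\one\{x\le x_{k_j}\}.
\end{equation*}
Then $L(m^{(j)})\le L$ and $r(m^{(j)})=k_j^{-1/2}$. The $\chi^2$-divergence of the uniform mixture of these $J$ laws from the law under the zero function is
\begin{equation*}
J^{-2}\sum_{i,j}\big(e^{\beta^22^{-|i-j|}}-1\big)\le J^{-2}\sum_{i,j}2^{-|i-j|}e^{\beta^2}\le\frac{3e^{\beta^2}}J=\frac1{16}.
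\end{equation*}
Their total variation distance is thus at most $1/8$. By honesty at the zero function, $U'\ge0$ with probability at least $5/8$ under some $m^{(j)}$. On this event $U'-m^{(j)}(0)\ge\beta r(m^{(j)})$, and $\beta^2\ge c\log L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rdd}]
Parts (i) and (iii) follow by applying Theorems~\ref{thm:main} and \ref{thm:one} on each side. We also use $(a+b)^2\le2a^2+2b^2$, the union bound, and the inequality $\Lambda(\delta m)\le4L(m)$ from the proof of Corollary~\ref{cor:examples}.

For (ii), take $m\in\F$ and trim its left side until it is constant, so that $r_-^2=1/n_-$. Every trimming of the right side has $r_+^2\ge1/n_+$, and hence $r_+^2+r_-^2\le\kappa r_+^2$. The left sample has the same law for all these functions, so it does not affect Eq.~(\ref{eq:cs}). The proof of Theorem~\ref{thm:main}~(ii) then gives $\sup_\F\RR_\theta(T,\cdot)\ge\Lambda_+(m)/(8\kappa)$. The same holds for $\Lambda_-(m)$. Apply both bounds to $\delta m$ and use (i).
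\end{proof}

\section{Additional technical results}

We keep the normalization of Section~\ref{sec:proofs} and use only that $5\le\lambda\le10$. A \textit{step} is a maximal set of indices on which $\hat\phi$ is constant.

\begin{lemma}\label{lem:foc}
(i) On each step, $\hat\phi$ equals the average of $Y$ over that step. (ii) If $w$ is non-increasing and its first $k$ coordinates are equal, then
\begin{equation*}
\langle w,\hat\phi-Y\rangle\le\|w\|\sqrt{\lambda\big(\log(\hat K/k)\big)_+}.
\end{equation*}
\end{lemma}

\begin{proof}
A small shift of one step preserves monotonicity and does not change the penalty, which gives (i). For $s>0$, the vector $\hat\phi-sw$ is non-decreasing, and its first step has length at least $\min(\hat K,k)$. By optimality,
\begin{equation*}
2s\langle w,\hat\phi-Y\rangle-s^2\|w\|^2\le\lambda\big(\log(\hat K/k)\big)_+.
\end{equation*}
Maximizing over $s$ gives (ii).
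\end{proof}

The next lemma shows that the first step is neither too high nor too long.

\begin{lemma}\label{lem:over}
Let $\rho$ be defined by Eq.~(\ref{eq:rho}). For every $x>\rho$,
\begin{equation*}
\Pr\big(\hat\phi_1>x\ \text{ or }\ \hat K>4N(x)\big)\le e^{-H(x)^2/1024}.
\end{equation*}
\end{lemma}

\begin{proof}
Every $t\ge x$ satisfies $H(t)^2>A\ell(t)\ge A$. By the choice of $A$,
\begin{equation}\label{eq:key}
\log\big(4t^2N(t)\big)\le\ell(t)+\log\big(2H(t)^2\big)\le H(t)^2/1024 .
\end{equation}
Put $J_j=2^jN(x)$. The event in the statement is the union of
\begin{equation*}
E_0=\{\hat\phi_1>x,\ \hat K\le4J_0\}\qquad\text{and}\qquad E_j=\{2J_j<\hat K\le4J_j\},\quad j\ge1 .
\end{equation*}
Fix $j$ with $J_j\le n$. Let $t=x$ if $j=0$, and $t=\mu_{J_j}>x$ otherwise. Put $k=\lceil t^{-2}\rceil$. Since $x^2N(x)\ge1$, we have $k\le J_j\le N(t)$. Define the non-random vector
\begin{equation*}
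w_i=\big(t-\mu_{\max(i,k)}\big)_+ .
\end{equation*}
It is non-increasing, its first $k$ coordinates are equal, and it vanishes for $i>J_j$. Moreover, $\|w\|^2\ge H(t)^2-(k-1)t^2\ge H(t)^2/4$. On $E_j$ we have $\hat K/k\le4t^2N(t)$. Lemma~\ref{lem:foc}~(ii) and Eq.~(\ref{eq:key}) then give
\begin{equation}\label{eq:up}
\langle w,\hat\phi-Y\rangle\le\|w\|H(t)\sqrt{10/1024}\le\|w\|^2/4 .
\end{equation}

We now bound the left side from below. On $E_0$, $\hat\phi_i-\mu_i\ge w_i$ wherever $w_i>0$, so $\langle w,\hat\phi-\mu\rangle\ge\|w\|^2$.

On $E_j$ with $j\ge1$, the support of $w$ lies in the first half of the first step, where $\hat\phi_i=\bar Y_{1:\hat K}$. Let $\bar w$ and $\bar\mu$ be averages over that step. The vector $\mu+w$ is non-decreasing, so $\sum_{i\le\hat K}(w_i-\bar w)(\mu_i+w_i)\le0$ by Chebyshev's sum inequality. Hence
\begin{equation*}
\sum_{i\le\hat K}w_i(\bar\mu-\mu_i)\ge\sum_{i\le\hat K}(w_i-\bar w)^2\ge\|w\|^2\big(1-J_j/\hat K\big)\ge\|w\|^2/2,
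\end{equation*}
where we used $\sum_iw_i\le\sqrt{J_j}\|w\|$. The same bound gives $\bar\varepsilon_{1:\hat K}\sum_iw_i\ge-\|w\|\xi_{J_j}$.

In both cases,
\begin{equation*}
\langle w,\hat\phi-Y\rangle\ge\|w\|^2/2-\langle w,\varepsilon\rangle-\|w\|\xi_{J_j}.
\end{equation*}
Together with Eq.~(\ref{eq:up}), this shows that $E_j$ implies $\langle w,\varepsilon\rangle/\|w\|+\xi_{J_j}\ge H(t)/8$. Each of the two terms exceeds $z$ with probability at most $e^{-z^2/2}$. Using Eq.~(\ref{eq:key}) again and $t^2N(t)\ge x^2J_j\ge2^j$,
\begin{equation*}
\Pr(E_j)\le2e^{-H(t)^2/512}\le\frac{2e^{-H(x)^2/1024}}{4t^2N(t)}\le2^{-j-1}e^{-H(x)^2/1024}.
\end{equation*}
Summing over $j$ completes the proof.
\end{proof}

The last lemma shows that the penalty removes the spike at the boundary for every monotone function.

\begin{lemma}\label{lem:under}
$\E(\hat\phi_1)_-^2\le Cr^2$ and $\E[1/\hat K]\le Cr^2$.
\end{lemma}

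\begin{proof}
Since $\hat\phi_1=\bar Y_{1:\hat K}\ge\bar\varepsilon_{1:\hat K}$, we have $(\hat\phi_1)_-^2\le\xi_k^2/k$ whenever $\hat K\ge k$. Let $\eta=10^{-5}$ and $k_1=\lfloor\eta k^*\rfloor$. If $k_1=0$, then $r^2>\eta$, and both claims follow from $\hat K\ge1$. Assume that $k_1\ge1$, so that $k^*r^2\le2$ and $1/k_1\le Cr^2$. For an integer $q\ge1$, put $k=k_1e^{-q}$ and $F_q=\{k\le\hat K<ek\}$. These events partition $\{\hat K<k_1\}$.

\textbf{Step 1: the fit to pure noise.} Let $\mathcal C$ be the cone of non-negative, non-increasing vectors that vanish after coordinate $k_1$ and whose first $\lceil k\rceil$ coordinates are equal. Put $Q=\sup\{-\langle v,\varepsilon\rangle:v\in\mathcal C,\|v\|\le1\}$. We claim that
\begin{equation}\label{eq:Q}
\Pr\big(Q\ge\sqrt{5+q/2}+z\big)\le e^{-z^2/2},\qquad z\ge0 .
\end{equation}

Suppose first that the errors are Gaussian. For $v\in\mathcal C$ and $a>0$, the number $j(a)=\#\{i:v_i>a\}$ lies in $\{0\}\cup[k,k_1]$, and
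\begin{equation*}
-2\langle v,\varepsilon\rangle-\|v\|^2=2\int_0^\infty\big(-S_{j(a)}-aj(a)\big)\,\mathrm da .
\end{equation*}
The supremum of the left side over $\mathcal C$ is $Q^2$. Hence $Q^2\le2\int_0^\infty M(a)\,\mathrm da$, where $M(a)$ is the maximum of $-S_j-aj$ over $j\in\{0\}\cup[k,k_1]$.

Doob's inequality gives $\E M(a)\le2\sqrt{k_1}$. Ville's inequality with exponents $2a$ and $a$ gives $\Pr(M(a)>y)\le e^{-2ay}$ and $\Pr(M(a)>y)\le e^{-ay-ka^2/2}$. Using these three bounds on three ranges of $a$,
\begin{equation*}
\E Q^2\le4+2\int_{k_1^{-1/2}}^{k^{-1/2}}\frac{\mathrm da}{2a}+2\int_{k^{-1/2}}^\infty\frac{e^{-ka^2/2}}a\,\mathrm da\le5+\frac q2 .
\end{equation*}
The variable $Q$ is a 1-Lipschitz function of $\varepsilon$. By Gaussian concentration, $\E e^{sQ}\le\exp(s\sqrt{5+q/2}+s^2/2)$ for $s\ge0$; see Boucheron, Lugosi, and Massart (2013), Theorem 5.5.

Since $e^{sQ}$ is convex in $\varepsilon$, this bound extends to general errors by applying Assumption~\ref{as:dgp}~(iii) to one coordinate at a time. Markov's inequality gives Eq.~(\ref{eq:Q}).

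\textbf{Step 2: a short first step is unlikely.} On $F_q$, let $p>\hat K$ be the first index of the step that contains $k_1$, and let $h=\hat\phi_p$. The vector $\max(\hat\phi,h)$ has a first step of length at least $k_1$. By Lemma~\ref{lem:foc}~(i), its residual sum of squares exceeds that of $\hat\phi$ by $\|(h-\hat\phi)_+\|^2$. Optimality of $\hat\phi$ gives
\begin{equation*}
\sqrt{5(q-1)}\le\|(h-\hat\phi)_+\|\le\sqrt{k_1}\,h_++\|v\|,\qquad v_i=(\hat\phi_i)_-\one\{i<p\}.
\end{equation*}
The vector $v$ belongs to $\mathcal C$ and is constant on steps. Therefore $\|v\|^2=-\langle v,\hat\phi\rangle=-\langle v,Y\rangle\le-\langle v,\varepsilon\rangle$, and $\|v\|\le Q$.

Next, $\sum_{i\le k^*}(\hat\phi_i-Y_i)\le0$ by Lemma~\ref{lem:foc}~(ii), and $\sum_{i<p}(\hat\phi_i-Y_i)=0$ by Lemma~\ref{lem:foc}~(i). Hence
\begin{equation*}
h\le\bar Y_{p:k^*}\le r+\frac W{\sqrt{k^*}},\qquad W=\sqrt{k^*}\max_{i\le k_1}(\bar\varepsilon_{i:k^*})_+ ,
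\end{equation*}
and $\Pr(W\ge z)\le e^{-z^2/4}$ by Eq.~(\ref{eq:ville}). Thus $F_q$ implies
\begin{equation*}
\sqrt{5(q-1)}\le Q+\sqrt\eta\,(\sqrt2+W).
\end{equation*}
Note that $\sqrt5>\sqrt{1/2}+\frac32+3\sqrt\eta$. For $q$ above a universal constant, the last display therefore forces $Q\ge\sqrt{5+q/2}+\frac32\sqrt q$ or $W\ge3\sqrt q$. It follows that $\Pr(F_q)\le Ce^{-9q/8}$ for all $q\ge1$.

\textbf{Step 3: summation.} The moments of $\xi_k$ are bounded uniformly in $k$. By H\"older's inequality, $\E[(1+\xi_k^2)\one_{F_q}]\le C\Pr(F_q)^{17/18}\le Ce^{-17q/16}$. Consequently,
\begin{equation*}
\E\Big[(\hat\phi_1)_-^2+\frac1{\hat K}\Big]\le\frac{1+\E\xi_{k_1}^2}{k_1}+\frac C{k_1}\sum_{q\ge1}e^{q}e^{-17q/16}\le Cr^2 .\qedhere
\end{equation*}
\end{proof}

\end{document}
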